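# Jackknifed Gradient Descent Ascent for Nonconvex Minimax Problems with Decision-Dependent Distributions: How Accurately Must the Map Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic minimax problems whose data $z=Ax+By+\xi$ depend on both decisions $x\in\mathbb R^n$ and $y\in\mathbb R^m$ through unknown matrices. Existing guarantees for finding an $\epsilon$-stationary point require the maximizer's matrix $B$ to be learned to accuracy $\epsilon$ or better. We ask whether this is necessary. Suppose that the objective is nonconvex in $x$ and satisfies the Polyak–Łojasiewicz (PŁ) inequality in $y$, and that the loss has $p$ Lipschitz derivatives. We show that the optimal number of samples is then $\tilde\Theta(n\epsilon^{-2}+m\epsilon^{-2/p})$. For large $m$, so few samples determine $B$ and the maximizer's best response only to accuracy $\epsilon^{1/p}$. The rate is attained by a jackknifed gradient descent ascent algorithm (JGDA), and the lower bound holds for all adaptive sampling schemes. The gain disappears when $y$ is constrained. For $m\ge n$, the strongly concave and concave problems need $\tilde\Theta(m\epsilon^{-2})$ and $\tilde\Theta(m\epsilon^{-4})$ samples, even for quadratic losses.

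## 1 Introduction

Data often react to the decisions that are based on them: demand responds to prices, and applicants adapt to a credit score [17]. When two competing decisions both move the data, one obtains a stochastic minimax problem with decision-dependent distributions (SMDD) [20]. We consider its location-scale form
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{\xi\sim\mathbb P}\big[l(x,y,Ax+By+\xi)\big]. \tag{1}
$$
The loss $l:\mathbb R^n\times\mathbb R^m\times\mathbb R^d\to\mathbb R$ and the set $\mathcal Y\subset\mathbb R^m$ are known, while $A$, $B$ and $\mathbb P$ are not. The goal is a stationary point of the primal function $\Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y)$. Two examples show the role of $B$.

**Example 1 (An opponent with many instruments).** A firm sets one parameter $x$, and its opponent controls $m$ instruments $y$ that shift a scalar outcome $z=\langle b,y\rangle+\xi$. Let $\mathcal Y=\mathbb R^m$ and $l=\frac12x^2+xh(y)-\frac12\|y\|^2+z$, with $h$ smooth and bounded. The best response to $x=0$ is $y=b$, and $\Phi'(0)=h(b)$. The opponent needs all $m$ coordinates of $b$, but the firm's gradient is a single function of them.

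**Example 2 (An estimated problem with no solution).** Let $\mathcal Y=\mathbb R^m$, $l=\frac12x^2+z$ and $A=B=0$. Then $\mathcal L(x,\cdot)$ is constant, so it satisfies the PŁ inequality. If $B$ is replaced by any nonzero estimate, the primal function becomes $+\infty$.

Wood and Dall'Anese [20] introduce SMDD and study its performative equilibria. For strongly monotone games, Narang et al. [14] learn a location-scale map online by injecting exploration noise. Two-stage methods first estimate the map and then solve the estimated problem. They are analyzed by Miller et al. [13] and Lin and Zrnic [10] for minimization, and by Wood et al. [21] for games. Zhang et al. [24] develop asymptotic inference for such methods. Gao et al. [5] give a trust region method for SMDD.

Our starting point is the work of Gao and Liu [4]. Their algorithms ASGDA and AASGDA find an $\epsilon$-stationary point of (1) with $\mathcal O(\epsilon^{-(4+\delta)})$, $\mathcal O(\epsilon^{-8})$ and $\mathcal O(\epsilon^{-4})$ samples in the strongly concave, concave and PŁ settings. Their bounds charge the error in $B$ more heavily than the error in $A$. Accuracy $\epsilon$ suffices for $A$, whereas the bounds ask for $B$ to accuracy $\epsilon/\kappa_y$, $\epsilon^2$ and $\epsilon/\kappa_y$ respectively, where $\kappa_y$ is the condition number. Learning $B$ to accuracy $\delta$ takes order $m/\delta^2$ samples. This leads to our question: *how accurately must the opponent's effect on the data be learned?* We obtain the following answers.

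- **An upper bound under the PŁ condition.** If the loss has $p$ Lipschitz derivatives, JGDA finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(n\epsilon^{-2}+m\epsilon^{-2/p})$ samples, using only gradients of $l$ (Theorem 1). For $p\ge2$ the asymmetry in [4] is thus reversed.
- **A matching lower bound.** No adaptive algorithm does better, up to logarithmic factors (Theorem 2). Moreover, any method that learns $B$ to accuracy $\epsilon$, or that makes $y$ nearly stationary, needs $\Omega(m\epsilon^{-2})$ samples. Such methods cannot reach the rate of JGDA when $p\ge2$ and $m\gg n$.
- **No gain under constraints.** For compact $\mathcal Y$, finding a stationary point costs as much as learning $B$ to the accuracies $\epsilon/\kappa_y$ and $\epsilon^2$ used in [4], however smooth the loss is (Theorems 3 and 4).

Section 2 contains the algorithm and the assumptions. Sections 3 and 4 prove the upper and lower bounds under the PŁ condition, and Section 5 treats constraints. The lemmas are proved in the Appendix.

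**Notation.** We write $w=(x,y)$, $\Theta=[A\ B]$ and $[q]=\{1,\dots,q\}$. Vectors carry the Euclidean norm, and spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. The $j$-th derivative $f^{(j)}$ is measured in the induced multilinear operator norm. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$. Constants $C,c>0$ may change from line to line. They depend only on the parameters $p,\ell,L_0,\sigma,R,\mu$ of Section 2, and never on $n,m,d,r,\epsilon$.

We close this section with the related statistical literature. For a fixed distribution and a strongly concave inner problem, Zhang et al. [22] obtain $\tilde{\mathcal O}(n\epsilon^{-2})$ samples by covering only the $x$-space, as we also do. El Khoury et al. [3] reduce the bias of hypergradients to second order in bilevel problems with a quadratic inner problem. Oracle lower bounds such as [23] count gradient evaluations, so they do not apply when samples can be reused.

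The rate $N^{-1/2}+(m/N)^{p/2}$ is known for estimating a given $p$-smooth functional of an $m$-dimensional parameter from $N$ i.i.d. observations [8, 9], in a line of work going back to Nemirovski [15]. We borrow three ideas from this area: signed combinations of plug-in estimates [7, 19], multilinear terms in independent estimates [8], and bumps placed on a packing [9, 15]. Two further steps are needed for SMDD. First, by Example 2, $\nabla\Phi(x)$ need not be defined for matrices near $\Theta$, so a smooth functional has to be constructed (Lemma 4). Second, the algorithm chooses where it samples, so the lower bound has to hold for adaptive designs (Lemma 7).

## 2 Preliminaries and Algorithm

Fix an exploration amplitude $r>0$. An algorithm obtains one *sample* by deploying a pair $(x,y)$ with
$$
\|x\|^2\le r^2n,\qquad \|y\|^2\le r^2m, \tag{2}
$$
and observing $z=Ax+By+\xi$ with a fresh $\xi\sim\mathbb P$. Deployments may be randomized, may depend on all earlier samples, and need not lie in $\mathcal Y$. Condition (2) is the scale of isotropic exploration noise, as used in [13, 14]. The rates in Section 1 are stated for $r=1$.

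For a candidate matrix $H\in\mathbb R^{d\times(n+m)}$, define
$$
G(w,H,\xi)=\nabla_wl(w,Hw+\xi)+H^\top\nabla_zl(w,Hw+\xi),\qquad g(w,H)=\mathbb E\,G(w,H,\xi).
$$
Then $g(w,\Theta)=\nabla\mathcal L(w)$. Subscripts $x$ and $y$ denote the two blocks of these vectors. Set
$$
q=\max\{p-1,1\},\qquad c_S=\frac{(-1)^{q-|S|}|S|^q}{q!}\quad\text{for }\emptyset\ne S\subset[q].
$$

**Algorithm 1: Jackknifed Gradient Descent Ascent (JGDA)**

1. **Input:** integers $N_1,M,K,T$, stepsizes $\eta_x,\eta_y$, a lattice $\mathcal G\subset\mathbb R^n$, and $x^0=0$.
2. **Estimate the map $q$ times.** For each $i\in[q]$, make $N_1$ deployments $ru$, with independent $u$ uniform on $\{\pm1\}^{n+m}$. Let $\Theta_i$ be the average of the resulting matrices $r^{-1}zu^\top$. Put $\Theta_S=|S|^{-1}\sum_{i\in S}\Theta_i$.
3. **Sample the noise.** Deploy $w=0$ to collect batches $\Xi_0,\dots,\Xi_K$ of $M$ samples each. Put $\hat g^k(w,H)=M^{-1}\sum_{\xi\in\Xi_k}G(w,H,\xi)$.
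4. **For** $t=0,\dots,T$, with $x=x^t$:
   - For each nonempty $S\subset[q]$, start from $y_S^0=\operatorname{proj}_{\mathcal Y}(0)$ and compute
   $$y_S^{k+1}=\operatorname{proj}_{\mathcal Y}\big(y_S^k+\eta_y\,\hat g^k_y(x,y_S^k,\Theta_S)\big),\qquad 0\le k<K.$$
   - Set $v(x)=\sum_Sc_S\,\hat g_x^K(x,y_S^K,\Theta_S)$.
   - If $\|v(x)\|\le3\epsilon/4$, return $x$. Otherwise let $x^{t+1}$ be a point of $\mathcal G$ nearest to $x-\eta_xv(x)$.

The minimizer plays against $2^q-1$ simulated opponents, each of which uses a different rough estimate of the map. None of them needs to be $\epsilon$-close to a best response, because the weights $c_S$ cancel their systematic errors. For example, $p=3$ gives weight $2$ to the pooled estimate and weight $-\frac12$ to each half. Step 4 draws no samples.

We work under the following assumptions, where $p\ge1$ is an integer.

**Assumption 1.** The loss $l$ is $C^{p+1}$, $\|\nabla l(0)\|\le\ell$, and $\|l^{(j)}\|\le\ell$ everywhere for $2\le j\le p+1$.

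**Assumption 2.** $\|\Theta\|_F\le L_0$ and $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le2$.

**Assumption 3.** $\Phi(x)\le\Phi(0)$ implies $\|x\|\le R$.

In addition, the inner problem satisfies one of the next two.

**Assumption 4 (PŁ condition).** $\mathcal Y=\mathbb R^m$, each $\mathcal L(x,\cdot)$ attains its maximum, and $\|\nabla_y\mathcal L(x,y)\|^2\ge2\mu[\Phi(x)-\mathcal L(x,y)]$ for all $x,y$.

**Assumption 5.** $\mathcal Y$ is a compact convex subset of $\{\|y\|\le R\}$, and each $\mathcal L(x,\cdot)$ is (a) $\mu$-strongly concave, or (b) concave, on $\mathbb R^m$.

These conditions differ from those of [4] in that gradients need not be bounded, while the noise is sub-Gaussian and the initial sublevel set is bounded. The last requirement limits how far the estimated map is extrapolated.

Under Assumptions 1 and 2, $\mathcal L$ is $\Lambda$-smooth with $\Lambda=\ell(1+L_0^2)$, and we may assume $\mu\le\Lambda$. The bilinear map $(w,H)\mapsto Hw$ has norm one. Hence, by the chain rule, $g$ is $C^p$ and
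$$
\|g^{(j)}(w,H)\|\le C\quad(0\le j\le p)\quad\text{whenever }\|w\|\text{ and }\|H\|_F\text{ are bounded by constants}. \tag{3}
$$

We use two published results.

**(F1)** ([6, Theorem 2], [16, Lemma A.5], [11, Lemma 4.3].) Let Assumption 4 or 5(a) hold, and let $Y^\star(x)$ be the set of maximizers. Then $\nabla\Phi(x)=\nabla_x\mathcal L(x,y^\star)$ for every $y^\star\in Y^\star(x)$, and $\Phi$ is $\Lambda_\Phi$-smooth with $\Lambda_\Phi=\Lambda+\Lambda^2/\mu$. Moreover, $\Phi(x)-\mathcal L(x,y)\ge\frac\mu2\operatorname{dist}(y,Y^\star(x))^2$ for $y\in\mathcal Y$.

**(F2)** (Bernstein's inequality for vectors [18, Theorem 3.3].) Let $V_1,\dots,V_N$ be i.i.d. in a Euclidean space with $\mathbb Ee^{\|V_1\|/s}\le2$, and let $1\le\lambda\le N$. With probability at least $1-2e^{-\lambda}$, their average is within $Cs\sqrt{\lambda/N}$ of $\mathbb EV_1$, where $C$ is absolute.

**Definition 1.** Under Assumption 4 or 5(a), a point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

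For all upper bounds we take $\epsilon\le\frac12$ and $r\le1$. In JGDA we fix
$$
\eta_y=\frac1\Lambda,\quad\eta_x=\frac1{\Lambda_\Phi},\quad T=\Big\lceil\frac{4\Lambda_\Phi^2R^2}{\epsilon^2}\Big\rceil,\quad\tau=\frac{\eta_x\epsilon}8,\quad\mathcal G=\frac{2\tau}{\sqrt n}\mathbb Z^n .
$$
We also write $X=\{x\in\mathcal G:\|x\|\le R\}$, $\rho=e^{-\mu/(2\Lambda)}$ and $E_i=\Theta_i-\Theta$. Three basic lemmas cover the estimation step and the two loops.

**Lemma 1.** Under Assumption 2, the matrices $E_i$ are independent and satisfy the following.

(a) $\mathbb E\|E_i\|_F^2\le C(n+m)/(r^2N_1)$.

(b) Let $\mathcal M:\mathbb R^{d\times(n+m)}\to\mathbb R^n$ be linear and $1\le\lambda\le N_1$. Then $\|\mathcal ME_i\|\le C\|\mathcal M\|\sqrt{\lambda/(r^2N_1)}$ with probability at least $1-2\cdot5^ne^{-\lambda}$.

**Lemma 2.** Let Assumptions 1–3 and either 4 or 5(a) hold, and let $\|x\|\le R$. Suppose that $y^0=\operatorname{proj}_{\mathcal Y}(0)$ and $y^{i+1}=\operatorname{proj}_{\mathcal Y}(y^i+\eta_y(\nabla_y\mathcal L(x,y^i)+e^i))$, with $\|e^i\|\le\delta$ for $i<k$. Then
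$$\|y^k\|\le C(1+k\delta),\qquad \operatorname{dist}(y^k,Y^\star(x))\le C(\rho^k+\delta).$$

**Lemma 3.** Under the assumptions of Lemma 2, $\log|X|\le Cn\log(1/\epsilon)$. If $\|v(x)-\nabla\Phi(x)\|\le\epsilon/8$ for all $x\in X$, then JGDA returns an $\epsilon$-stationary point.

## 3 Convergence analysis of JGDA

Since the inner problem for a matrix $H\ne\Theta$ may be unbounded, we study the result of $K$ ascent steps on it. For $\mathcal Y=\mathbb R^m$ and fixed $x$, let
$$
y^0(H)=0,\qquad y^{k+1}(H)=y^k(H)+\eta_y\,g_y(x,y^k(H),H),\qquad f_x(H)=g_x(x,y^K(H),H).
$$
A direct estimate bounds the derivatives of $f_x$ by $e^{CK}$, which would cost a power of $\epsilon$. The first lemma shows that near $\Theta$ they grow only polynomially in $K$, although the ascent map need not be a contraction.

**Lemma 4.** Let Assumptions 1–4 hold with $p\ge2$, and let $\|x\|\le R$. There are constants $C,c$ such that the following hold for all $K\ge1$ and $\|H-\Theta\|_F\le cK^{-2}$.

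(a) $\|f_x(\Theta)-\nabla\Phi(x)\|\le C\rho^K$.

(b) $\|f_x^{(j)}(H)\|\le CK^{2j-1}$ for $1\le j\le p$.

(c) If $\tilde y^0=0$ and $\tilde y^{k+1}=\tilde y^k+\eta_y(g_y(x,\tilde y^k,H)+e^k)$ with $\|e^k\|\le\delta\le cK^{-2}$, then $\|g_x(x,\tilde y^K,H)-f_x(H)\|\le CK\delta$.

The second lemma is the classical polarization identity. It says that the weights $c_S$ remove every term in which some $E_i$ occurs twice.

**Lemma 5.** Let $E_S=|S|^{-1}\sum_{i\in S}E_i$. For every $j$-linear map $\mathcal M$ with $0\le j\le q$,
$$
\sum_Sc_S\,\mathcal M[E_S,\dots,E_S]=\frac1{q!}\sum_\pi\mathcal M[E_{\pi(1)},\dots,E_{\pi(j)}],
$$
where $\pi$ ranges over the permutations of $[q]$. In particular, $\sum_Sc_S=1$.

These two lemmas give the main upper bound.

**Theorem 1.** Let Assumptions 1–4 hold. For a sufficiently large constant $C_1$ and a sufficiently small constant $\gamma>0$, set
$$
K=\lceil C_1\log(1/\epsilon)\rceil,\qquad M=\Big\lceil\frac{nK^3}{\gamma^2\epsilon^2}\Big\rceil,\qquad N_1=\Big\lceil\frac{K^4}{\gamma^2r^2}\Big(\frac n{\epsilon^2}+\frac m{\epsilon^{2/p}}\Big)\Big\rceil .
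$$
Then JGDA returns an $\epsilon$-stationary point with probability at least $9/10$. The number of samples is
$$
qN_1+(K+1)M=\mathcal O\Big(\frac1{r^2}\Big(\frac n{\epsilon^2}+\frac m{\epsilon^{2/p}}\Big)\log^4\frac1\epsilon\Big).
$$

*Proof.* We verify the hypothesis of Lemma 3. By the bound on $|X|$ in that lemma, we can choose $\lambda=CnK$ such that
$$
|X|\,\big(2^{q+1}(K+1)+2q\cdot q!\,5^n\big)e^{-\lambda}\le\tfrac1{20}. \tag{4}
$$
For small $\gamma$ we have $\lambda\le\min\{M,N_1\}$.

We first collect three probabilistic estimates. By Lemma 1(a) and Markov's inequality, with probability at least $19/20$,
$$
\max_i\|E_i\|_F\le C\gamma K^{-2}\epsilon^{1/p}. \tag{5}
$$

Next fix $x\in X$, a set $S$ and $0\le k\le K$. The pair $(y_S^k,\Theta_S)$ computed at $x$ is independent of $\Xi_k$. Also, $\|G(w,H,\xi)-G(w,H,0)\|\le\ell(1+\|H\|_F)\|\xi\|$ for all $w$ and $H$. We apply (F2) conditionally on this pair. With probability at least $1-2e^{-\lambda}$,
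$$
\|\hat g^k(x,y_S^k,\Theta_S)-g(x,y_S^k,\Theta_S)\|\le C(1+\|\Theta_S\|_F)\sqrt{\lambda/M}. \tag{6}
$$
When (5) holds, the right-hand side is at most $C\gamma\epsilon/K$.

Finally, if $p\ge2$, fix $x\in X$, $j\in[q]$ and a permutation $\pi$. We condition on all $E_i$ with $i\ne\pi(1)$ and apply Lemmas 1(b) and 4(b). With probability at least $1-2\cdot5^ne^{-\lambda}$,
$$
\big\|f_x^{(j)}(\Theta)[E_{\pi(1)},\dots,E_{\pi(j)}]\big\|\le CK^{2j-1}\sqrt{\frac{\lambda}{r^2N_1}}\ \prod_{i=2}^j\|E_{\pi(i)}\|_F. \tag{7}
$$
When (5) holds, the right-hand side is at most $CK\sqrt{\lambda/(r^2N_1)}\le C\gamma\epsilon$.

By (4), the bound (5) and all instances of (6) and (7) hold together with probability at least $9/10$. We work on this event and fix $x\in X$.

*Case $p\ge2$.* Since $\epsilon K\le C_1+1$, a small $\gamma$ makes both (5) and (6) at most $cK^{-2}$. Lemma 4(c), together with (6) for $k=K$, gives
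$$
\Big\|v(x)-\sum_Sc_Sf_x(\Theta+E_S)\Big\|\le C\gamma\epsilon .
$$
Expand $f_x(\Theta+E_S)$ around $\Theta$ to order $q=p-1$. By Lemma 4(b) and (5), the remainder $R_S$ satisfies
$$
\|R_S\|\le CK^{2p-1}\big(C\gamma K^{-2}\epsilon^{1/p}\big)^p\le C\gamma\epsilon .
$$
Lemma 5 now yields
$$
\sum_Sc_Sf_x(\Theta+E_S)=f_x(\Theta)+\sum_{j=1}^q\frac1{j!\,q!}\sum_\pi f_x^{(j)}(\Theta)[E_{\pi(1)},\dots,E_{\pi(j)}]+\sum_Sc_SR_S .
$$
Using (7) and Lemma 4(a), we obtain
$$
\|v(x)-\nabla\Phi(x)\|\le C\rho^K+C\gamma\epsilon. \tag{8}
$$

*Case $p=1$.* There is a single set $S=\{1\}$. Let $R'$ be the bound on $\|y^k\|$ that Lemma 2 gives when $k\delta\le1$. As long as $\|y_S^k\|\le R'$, the bounds (3), (5) and (6) give
$$\|\hat g^k(x,y_S^k,\Theta_S)-\nabla\mathcal L(x,y_S^k)\|\le\delta:=C\gamma\epsilon/K.$$
For small $\gamma$ we have $K\delta\le1$. By Lemma 2 and induction, the displayed bound then holds for all $k\le K$. The distance bound of Lemma 2 and (F1) give (8) again.

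Choosing first $C_1$ and then $\gamma$ makes (8) at most $\epsilon/8$, and Lemma 3 applies. ∎

The dimension $m$ enters the error only through (5), which matters only in a remainder of order $p$. Each lower-order term is linear in an independent centered error, so its size is governed by $n$.

If $m\le n\epsilon^{2/p-2}$ and $r=1$, the complexity is $\tilde{\mathcal O}(n\epsilon^{-2})$. This is the order that [22] obtains for strongly concave problems without any decision dependence. The saving concerns samples only: JGDA makes $\tilde{\mathcal O}(n\epsilon^{-4})$ gradient evaluations, and our constants may be exponential in $\Lambda/\mu$.

## 4 Lower bounds for nonconvex-PŁ SMDD

For all lower bounds we take $\ell,\sigma,R\ge2$, $L_0\ge1$ and $\mu\le\frac12$, and we allow any $r>0$. An algorithm *succeeds* if it meets its goal with probability at least $2/3$ on every instance of the class considered. It may depend on $l$ and $\mathcal Y$ arbitrarily.

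Our instances have $d=1$, and their samples take the form
$$
z^t=\langle b,u^t\rangle+\xi^t,\qquad\xi^t\sim\mathcal N(0,1),\qquad\|u^t\|^2\le r^2k,\qquad t\in[N], \tag{9}
$$
where $b\in\mathbb R^k$ is unknown and the $u^t$ are chosen adaptively. The first lemma is a standard Bayesian bound, in the spirit of [1].

**Lemma 6.** Let $\delta\le1/100$. In model (9), finding $\hat b$ with $\|\hat b-b\|\le\delta$ for every $\|b\|\le\frac12$ requires $N\ge k/(100r^2\delta^2)$.

The second lemma gives a single bit of $b$ that is as expensive as the whole vector. The bit must be chosen with care. A fixed coordinate of $b$ will not do, since an adaptive algorithm can spend all its energy on that coordinate.

**Lemma 7.** There is an absolute constant $c_0>0$ with the following property. For each $k\ge1$ there are a finite set $\Omega\subset\mathbb R^k$ and signs $s:\Omega\to\{\pm1\}$ such that
$$
0.9\le\|\omega\|^2\le1.1,\qquad\langle\omega,\omega'\rangle\le0.1\qquad\text{for distinct }\omega,\omega'\in\Omega. \tag{10}
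$$
Moreover, for all $\beta,r>0$, finding $s(\omega)$ in model (9) with $b=\beta\omega$, $\omega\in\Omega$, requires $N\ge c_0k/(r^2\beta^2)$.

**Theorem 2.** For each $p\ge1$ there are $c_p,\epsilon_p>0$ such that the following hold under Assumptions 1–4, for all $n,m\ge1$ and $\epsilon\le\epsilon_p$.

(a) Finding an $\epsilon$-stationary point requires
$$N\ge\frac{c_p}{r^2}\Big(\frac n{\epsilon^2}+\frac m{\epsilon^{2/p}}\Big).$$

(b) Finding $\hat B$ with $\|\hat B-B\|_F\le\epsilon$ requires $N\ge m/(100r^2\epsilon^2)$. So does finding $(x,y)$ with $\|\nabla_y\mathcal L(x,y)\|\le\epsilon$.

*Proof.* Let $l_0=\frac12\|x\|^2-\frac12\|y\|^2+z$ and $\|b\|\le\frac12$. For the map $z=\langle b,x\rangle+\xi$ we have $\nabla\Phi(x)=x+b$. For the map $z=\langle b,y\rangle+\xi$ we have $\nabla_y\mathcal L(x,y)=b-y$. Both families satisfy Assumptions 1–4. Lemma 6 therefore gives (b), as well as the bound $N\ge n/(100r^2\epsilon^2)$ in (a). It remains to prove the bound involving $m$ in (a).

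Take $\Omega$ and $s$ from Lemma 7 with $k=m$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$, and put
$$
F(y)=\sum_{\omega\in\Omega}s(\omega)\,\chi(\|y-\omega\|^2).
$$
By (10), the summands have disjoint supports and $F(0)=0$. Hence each derivative of $F$ is bounded by a number that depends only on its order. Define
$$
l=l_0+a\beta^{p+1}\sin(x_1/\beta)\,F(y/\beta),\qquad\beta=(2\epsilon/a)^{1/p}.
$$
Choose $a=a(p)\le\frac14$ so that, whenever $\beta\le\frac12$, the added term and its derivatives up to order $p+1$ are at most $\frac14$. Then choose $\epsilon_p\le\frac1{100}$ so that $\beta\le\frac12$. Assumption 1 now holds.

Let $z=\beta\langle\omega,y\rangle+\xi$ with $\omega\in\Omega$ unknown. Then $\mathcal L(x,\cdot)$ is $\frac34$-strongly concave. Since $F$ is constant near $\omega$, the maximizer is $y=\beta\omega$ for every $x$, and
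$$
\Phi(x)=\tfrac12\|x\|^2+\tfrac12\beta^2\|\omega\|^2+s(\omega)\,a\beta^{p+1}\sin(x_1/\beta).
$$
Thus Assumptions 2–4 hold too.

The partial derivative $\partial_1\Phi(x)=x_1+2\epsilon s(\omega)\cos(x_1/\beta)$ is increasing in $x_1$, and it equals $2\epsilon s(\omega)$ at $x_1=0$. Every $\epsilon$-stationary point therefore has $\operatorname{sign}(x_1)=-s(\omega)$. By Lemma 7,
$$N\ge \frac{c_0m}{r^2\beta^2}=c_0\Big(\frac a2\Big)^{2/p}\frac{m}{r^2\epsilon^{2/p}}.\qquad∎$$

Theorems 1 and 2 determine the sample complexity for all $n$, $m$ and $p$, up to a factor $\log^4(1/\epsilon)$. They also answer our question. If $m\ge n\epsilon^{2/p-2}$, then by part (b) the samples used by JGDA cannot in general locate $B$, or a best response, to accuracy better than $c\epsilon^{1/p}/\log^2(1/\epsilon)$. The returned point is nevertheless $\epsilon$-stationary.

The match relies on the normalization (2). Suppose instead that $x$ and $y$ must be deployed in Euclidean unit balls. The same proofs then give the lower bound $\Omega(n^2\epsilon^{-2}+m^2\epsilon^{-2/p})$, and an upper bound with the additional term $nm\epsilon^{-2}$. We do not determine the exact rate in that model.

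## 5 SMDD with a constrained maximizer

A constraint can play the part of the function $F$, so that smoothness of the loss no longer helps. Let $m\ge2$ and write $y=(y_1,y')$. Take $\Omega$ and $s$ from Lemma 7 with $k=m-1$, and define
$$
v_\omega=(s(\omega),\omega),\qquad V=\operatorname{conv}\{v_\omega:\omega\in\Omega\},\qquad z=\beta\langle\omega,y'\rangle+\xi. \tag{11}
$$
Then $\|v_\omega\|^2\le2.1$. Deployments satisfy $\|y'\|^2\le2r^2k$, so by Lemma 7,
$$
\text{finding }s(\omega)\text{ requires }N\ge\frac{c_0m}{4r^2\beta^2}. \tag{12}
$$
The losses below are quadratic, and they satisfy Assumption 1 for every $p$.

### 5.1 Nonconvex-strongly concave SMDD

**Theorem 3.** Under Assumptions 1–3 and 5(a), JGDA with the parameters for $p=1$ finds an $\epsilon$-stationary point with probability at least $9/10$, using $\tilde{\mathcal O}((n+m)/(r^2\epsilon^2))$ samples. Conversely, let $m\ge2$ and $\epsilon\le\frac1{10}$. There are a polytope $\mathcal Y$ and a quadratic loss for which $\Omega(m/(r^2\mu^2\epsilon^2))$ samples are necessary, with an absolute implied constant.

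*Proof.* The case $p=1$ in the proof of Theorem 1 uses only (F1), (F2), (3) and Lemmas 1–3. It therefore gives the upper bound.

For the lower bound, use (11) with $\beta=12\mu\epsilon$, $\mathcal Y=2\epsilon V$ and
$$l=\tfrac12\|x\|^2+x_1y_1-\tfrac\mu2\|y\|^2+z.$$
Assumption 3 holds because $\Phi(x)\ge\Phi(0)+\frac12\|x\|^2-2\epsilon|x_1|$, and the other assumptions are immediate. For $x_1=0$ and $\omega'\ne\omega$, (10) gives
$$
\big\langle\nabla_y\mathcal L(x,2\epsilon v_\omega),\,2\epsilon(v_{\omega'}-v_\omega)\big\rangle\le-1.6\beta\epsilon+16.8\mu\epsilon^2<0 .
$$
So at $x_1=0$ the maximizer is $2\epsilon v_\omega$, and $\partial_1\Phi=2\epsilon s(\omega)$. The function $\Phi(x)-\frac12\|x\|^2$ is convex and depends only on $x_1$, so $\partial_1\Phi$ is an increasing function of $x_1$. An $\epsilon$-stationary point thus has $\operatorname{sign}(x_1)=-s(\omega)$, and (12) applies. ∎

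### 5.2 Nonconvex-concave SMDD

Under Assumption 5(b), $\Phi$ is $\Lambda$-weakly convex but may be nonsmooth. Following [4, 11], we use its Moreau envelope $\Phi_{1/2\Lambda}(x)=\min_u\{\Phi(u)+\Lambda\|u-x\|^2\}$. If $\tilde x$ attains this minimum, then $\nabla\Phi_{1/2\Lambda}(x)=2\Lambda(x-\tilde x)\in\partial\Phi(\tilde x)$.

**Definition 2.** Under Assumption 5(b), a point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi_{1/2\Lambda}(x)\|\le\epsilon$.

**Theorem 4.** Under Assumptions 1–3 and 5(b), $\tilde{\mathcal O}((n+m)/(r^2\epsilon^4))$ samples suffice to find an $\epsilon$-stationary point with probability at least $9/10$. Conversely, let $m\ge2$ and $\epsilon\le\frac1{10}$. There are a polytope $\mathcal Y$ and a quadratic loss for which $\Omega(m/(r^2\epsilon^4))$ samples are necessary.

*Proof.* The upper bound is the usual plug-in argument, and we do not claim that it is computationally efficient. Let $\delta\le\frac12$ and $N_1=\lceil Cr^{-2}(n+m)\delta^{-2}\log(1/\delta)\rceil$. Form $\Theta_1$ as in JGDA. Let $\hat{\mathcal L}(w)$ be the average of $l(w,\Theta_1w+\xi)$ over $N_1$ further noise samples.

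By Lemma 1(a), $\|E_1\|_F\le\delta$ with probability at least $19/20$. Given such a $\Theta_1$, both $\nabla\hat{\mathcal L}$ and $g(\cdot,\Theta_1)$ are $C$-Lipschitz. Apply (F2) on a $\delta$-net of $\{\|w\|\le2R\}$ with at most $(C/\delta)^{n+m}$ points, and then use (3). With overall probability at least $9/10$, we get $\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|\le C\delta$ on this ball.

Hence $\hat{\mathcal L}-\mathcal L$ is within $C\delta$ of a constant on the ball. A minimizer $x$ of $\max_{y\in\mathcal Y}\hat{\mathcal L}(\cdot,y)$ over $\{\|x\|\le R\}$ therefore satisfies $\Phi(x)-\min\Phi\le C\delta$. It follows that
$$
\|\nabla\Phi_{1/2\Lambda}(x)\|^2=4\Lambda^2\|x-\tilde x\|^2\le4\Lambda\big(\Phi(x)-\Phi(\tilde x)\big)\le C\delta ,
$$
and $\delta=c\epsilon^2$ suffices.

For the lower bound, use (11) with $\beta=54\epsilon^2$, $\mathcal Y=V$ and $l=\frac12\|x\|^2+3\epsilon x_1y_1+z$. The assumptions are checked as in Theorem 3. For $|x_1|\le6\epsilon$ and $\omega'\ne\omega$,
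$$
\mathcal L(x,v_{\omega'})-\mathcal L(x,v_\omega)\le36\epsilon^2-0.8\beta<0 .
$$
On this slab, therefore, $\Phi(x)=\frac12\|x\|^2+3\epsilon s(\omega)x_1+\beta\|\omega\|^2$. Since $\Phi$ is $1$-strongly convex, its minimizer is $x^\star=(-3\epsilon s(\omega),0,\dots,0)$.

If $x$ is $\epsilon$-stationary, then $\|x-\tilde x\|\le\epsilon$, and strong convexity gives $\|\tilde x-x^\star\|\le\epsilon$. So $\operatorname{sign}(x_1)=-s(\omega)$, and (12) applies. ∎

For $m\ge n$, the bounds in each of Theorems 3 and 4 match in $m$, $r$ and $\epsilon$, up to logarithmic factors. The two lower bounds are the costs of learning $B$ to accuracy $\mu\epsilon$ and $\epsilon^2$. In this sense, the demands that Theorems 1 and 2 of [4] place on $B$ cannot be relaxed. The demand of their Theorem 3 can be relaxed from $\epsilon$ to $\epsilon^{1/p}$, and no further.

# Appendix

## A Proofs of the lemmas in Section 2

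### A.1 Proof of Lemma 1

Each $\Theta_i$ averages $N_1$ independent copies of $W=(\Theta u+\xi/r)u^\top$. We have $\mathbb EW=\Theta$ and
$$\mathbb E\|W\|_F^2=(n+m)\,\mathbb E\|\Theta u+\xi/r\|^2\le C(n+m)/r^2,$$
which gives (a).

For a matrix $U$ with rows $U_i$, we have $\|Uu\|^2=\sum_i\langle U_i,u\rangle^2$. By the triangle inequality for the sub-exponential norm, $\|Uu\|$ has sub-Gaussian norm at most $C\|U\|_F$. Since $|\langle U,W\rangle|\le\|\Theta u+\xi/r\|\,\|Uu\|$, the variable $\langle U,W\rangle$ has sub-exponential norm at most $C\|U\|_F/r$.

Take a $\frac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points $v$. Then $\|\mathcal ME_i\|\le2\max_v\langle\mathcal M^*v,E_i\rangle$. Applying (F2) with each $U=\mathcal M^*v$ and taking a union bound gives (b). ∎

### A.2 Proof of Lemma 2

Under Assumption 5(a), the set $\mathcal Y$ is bounded. The exact update fixes the maximizer and is a contraction with factor $1-\mu/\Lambda\le\rho$. Both claims follow.

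Under Assumption 4, let $\Delta_i=\Phi(x)-\mathcal L(x,y^i)$. Smoothness and the PŁ inequality give
$$
\Delta_{i+1}\le\Delta_i-\frac{\|\nabla_y\mathcal L(x,y^i)\|^2-\|e^i\|^2}{2\Lambda}\le\Big(1-\frac\mu\Lambda\Big)\Delta_i+\frac{\delta^2}{2\Lambda}.
$$
Also $\Delta_0\le\|\nabla_y\mathcal L(x,0)\|^2/(2\mu)\le C$. Hence $\Delta_i\le C(\rho^{2i}+\delta^2)$, and (F1) gives the distance bound.

Smoothness also gives $\|\nabla_y\mathcal L(x,y^i)\|^2\le2\Lambda\Delta_i$, so $\|y^{i+1}-y^i\|\le C(\rho^i+\delta)$. Summing over $i<k$ bounds $\|y^k\|$. ∎

### A.3 Proof of Lemma 3

A ball of radius $a$ in $\mathbb R^n$ has volume at most $(2\pi ea^2/n)^{n/2}$. The lattice cells centered at the points of $X$ lie in the ball of radius $R+\tau$. Hence $|X|\le(3(R+\tau)/\tau)^n$.

Let $x^t\in X$ with $\Phi(x^t)\le\Phi(0)$. If JGDA stops at $x^t$, then $\|\nabla\Phi(x^t)\|\le7\epsilon/8$. Otherwise $\|\nabla\Phi(x^t)\|\ge5\epsilon/8$. Rounding moves a point by at most $\tau$, so $x^{t+1}=x^t-\eta_x(\nabla\Phi(x^t)+e)$ with $\|e\|\le\epsilon/4$. By smoothness,
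$$
\Phi(x^{t+1})\le\Phi(x^t)-\frac{\eta_x}2\big(\|\nabla\Phi(x^t)\|^2-\|e\|^2\big)\le\Phi(x^t)-\frac{\eta_x\epsilon^2}8 .
$$
Thus $x^{t+1}\in X$ by Assumption 3. The same assumption shows that $\Phi$ has a minimizer of norm at most $R$, so $\Phi(0)-\min\Phi\le\Lambda_\Phi R^2/2$. At most $T$ updates can therefore occur. ∎

## B Proofs of the lemmas in Section 3

### B.1 Proof of Lemma 4

Write $\bar y^k=y^k(\Theta)$ and $\Gamma(y,H)=y+\eta_yg_y(x,y,H)$. By Lemma 2 with $\delta=0$, we have $\|\bar y^k\|\le C$, and $\bar y^k$ is within $C\rho^k$ of some $y^{k,\star}\in Y^\star(x)$. Part (a) follows from (F1).

At a maximizer, $-\Lambda I\preceq\nabla_{yy}^2\mathcal L\preceq0$. Hence $\|\partial_y\Gamma(y^{k,\star},\Theta)\|\le1$. Since $p\ge2$, (3) shows that $\partial_y\Gamma$ is Lipschitz on bounded sets. On the convex set
$$
U_k=\{(y,H):\|y-\bar y^k\|\le1/K,\ \|H-\Theta\|_F\le1/K\}
$$
we therefore have
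$$
\|\partial_y\Gamma\|\le a_k:=1+C(\rho^k+1/K),\qquad\text{and}\qquad\prod_{k<K}a_k\le\exp\Big(\frac C{1-\rho}+C\Big).
$$
Consequently, for nonnegative numbers $d_k$ and $b$,
$$
d_0=0\ \text{ and }\ d_{k+1}\le a_kd_k+b\ \text{ for }k<k'\le K\qquad\Longrightarrow\qquad d_{k'}\le CKb. \tag{13}
$$

*Part (c).* As long as $(\tilde y^k,H)\in U_k$,
$$
\|\tilde y^{k+1}-\bar y^{k+1}\|\le a_k\|\tilde y^k-\bar y^k\|+C(\|H-\Theta\|_F+\delta).
$$
By (13), the left-hand side is at most $Cc/K$, which is below $1/K$ for small $c$. By induction, $(\tilde y^k,H)\in U_k$ for all $k\le K$. The case $\delta=0$ shows the same for $(y^k(H),H)$. Therefore
$$\|\tilde y^{k+1}-y^{k+1}(H)\|\le a_k\|\tilde y^k-y^k(H)\|+\eta_y\delta .$$
Now (13) and (3) give (c).

*Part (b).* We show by induction on $j$ that $\|(y^k)^{(j)}(H)\|\le CK^{2j-1}$ for all $k\le K$. Differentiate $y^{k+1}(H)=\Gamma(y^k(H),H)$ exactly $j$ times by Faà di Bruno's formula. One term is $\partial_y\Gamma\cdot(y^k)^{(j)}$.

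For $j=1$, the only other term is $\partial_H\Gamma$, which is bounded by $C$. For $j\ge2$, each other term applies some $\Gamma^{(i)}$ with $2\le i\le j$ to derivatives of $H\mapsto(y^k(H),H)$. The orders $j_1,\dots,j_i$ of these derivatives are positive and sum to $j$. By (3) and the induction hypothesis, such a term is at most
$$C\prod_{h=1}^iK^{2j_h-1}=CK^{2j-i}\le CK^{2j-2}.$$
In both cases,
$$
\|(y^{k+1})^{(j)}(H)\|\le a_k\|(y^k)^{(j)}(H)\|+CK^{2j-2},
$$
and (13) completes the induction. Applying the same formula to $f_x(H)=g_x(x,y^K(H),H)$ gives (b). ∎

### B.2 Proof of Lemma 5

By multilinearity,
$$
|S|^q\,\mathcal M[E_S,\dots,E_S]=\sum_{(i_1,\dots,i_q)\in S^q}\mathcal M[E_{i_1},\dots,E_{i_j}].
$$
Multiply by $(-1)^{q-|S|}$ and sum over $S$. A tuple whose entries form the set $I$ receives the coefficient $\sum_{I\subset S\subset[q]}(-1)^{q-|S|}$. This equals $1$ if $I=[q]$ and $0$ otherwise, so only the permutations remain. ∎

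## C Proofs of the lemmas in Section 4

Both proofs use the following computation. In model (9), write $b=\beta\theta/\sqrt k$. The *transcript* consists of the algorithm's random seed and all its samples. Relative to its law under $\theta=0$, the transcript has density $\exp(\langle\zeta,\theta\rangle-\frac12\theta^\top Q\theta)$, where
$$
\zeta=\frac\beta{\sqrt k}\sum_tz^tu^t,\qquad Q=\frac{\beta^2}k\sum_tu^t(u^t)^\top,\qquad\operatorname{tr}Q\le\beta^2r^2N .
$$
Under the prior $\theta\sim\mathcal N(0,I_k)$, the posterior is therefore $\mathcal N(\nu,(I+Q)^{-1})$ with $\nu=(I+Q)^{-1}\zeta$, however the $u^t$ are chosen.

### C.1 Proof of Lemma 6

Let $\beta=10\delta$, and suppose that $\beta^2r^2N\le k$. Then $\det(I+Q)\le2^k$, so the posterior density of $\theta$ is at most $\pi^{-k/2}$. Success requires $\theta$ to lie in a ball of radius $\sqrt k/10$ determined by the transcript. This ball has volume at most $(2\pi e/100)^{k/2}$. The probability of success under the prior is thus at most $(2e/100)^{k/2}<\frac14$.

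On the other hand, $\Pr(\|b\|>\frac12)\le4\beta^2\le0.04$. The same probability is therefore at least $\frac23\cdot0.96$, a contradiction. ∎

### C.2 Proof of Lemma 7

We draw two random codes and show that no algorithm can distinguish either of them from the Gaussian prior. This is a soft covering argument. As in [2], its failure probability is doubly exponentially small. Here that permits a union bound over all the posteriors that an adaptive algorithm is likely to produce. All constants in this proof are absolute.

*The codes.* Let $J=\lceil e^{ak}\rceil$, and draw $2J$ independent vectors $\theta_j^\pm\sim\mathcal N(0,I_k)$, $j\in[J]$. Let $\Omega$ consist of the points $\theta_j^\pm/\sqrt k$, with signs $\pm1$. By Bernstein's inequality, each condition in (10) fails with probability at most $2e^{-c'k}$ for some $c'\in(0,1)$. With $a=c'/3$, all of them hold with probability tending to one as $k\to\infty$.

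*Uniform covering.* Put $h=ak/42$ and
$$
\mathcal S=\{(\nu,Q):\ \|\nu\|^2\le20h,\ Q\succeq0,\ \operatorname{tr}Q\le h\}.
$$
Let $\varphi_{\nu,Q}$ be the density of $\mathcal N(\nu,(I+Q)^{-1})$ with respect to $\mathcal N(0,I)$, so that
$$
\log\varphi_{\nu,Q}(\theta)=\tfrac12\log\det(I+Q)+\tfrac12\|\theta\|^2-\tfrac12(\theta-\nu)^\top(I+Q)(\theta-\nu).
$$
Its mean under $\mathcal N(0,I)$ is $1$. For $(\nu,Q)\in\mathcal S$, integrating in an eigenbasis of $Q$, with eigenvalues $\lambda_i$, gives
$$
\mathbb E\varphi_{\nu,Q}^2=\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\exp\Big(\frac{(1+\lambda_i)\nu_i^2}{1+2\lambda_i}\Big)\le e^{\operatorname{tr}Q+\|\nu\|^2}\le e^{ak/2}.
$$
An average of $J$ i.i.d. nonnegative variables $Z$ falls below $\mathbb EZ-t$ with probability at most $\exp(-Jt^2/(2\mathbb EZ^2))$ [12]. So, for each fixed $(\nu,Q)\in\mathcal S$ and each sign,
$$
\Pr\Big(\frac1J\sum_j\varphi_{\nu,Q}(\theta_j^\pm)<0.95\Big)\le\exp\big(-e^{ak/2}/800\big).
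$$

For $\|\theta\|^2\le1.1k$, the map $(\nu,Q)\mapsto\log\varphi_{\nu,Q}(\theta)$ is $Ck^{3/2}$-Lipschitz on the convex set $\mathcal S$. This set has diameter at most $Ck$ and dimension at most $2k^2$. Hence it has a net of at most $\exp(Ck^2\log(2k))$ points that approximates all these maps to within $0.05$.

Take a union bound over the net, and note that $0.95e^{-0.05}>0.9$. For all $k$ at least some absolute $k_0$, we obtain codes that satisfy (10) and
$$
\frac1J\sum_j\varphi_{\nu,Q}(\theta_j^\pm)\ge0.9\qquad\text{for all }(\nu,Q)\in\mathcal S\text{ and both signs}. \tag{14}
$$
We fix these codes. They do not depend on $\beta$, $r$ or the algorithm.

*Indistinguishability.* Consider an algorithm with $\beta^2r^2N\le h$. Let $P_*$ be the law of its transcript when $\theta\sim\mathcal N(0,I)$, and let $P_\pm$ be the law when $\theta$ is uniform on $\{\theta_j^\pm\}_j$. By the formula for the likelihood,
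$$
\frac{dP_\pm}{dP_*}=\frac1J\sum_j\varphi_{\nu,Q}(\theta_j^\pm),
$$
where $(\nu,Q)$ are now the posterior parameters computed from the transcript. We always have $\operatorname{tr}Q\le h$. By the law of total variance,
$$
\mathbb E_*\|\nu\|^2=k-\mathbb E_*\operatorname{tr}(I+Q)^{-1}\le\mathbb E_*\operatorname{tr}Q\le h .
$$
Markov's inequality gives $P_*((\nu,Q)\in\mathcal S)\ge0.95$. By (14), the total variation distance satisfies
$$
\operatorname{TV}(P_\pm,P_*)=\mathbb E_*\Big(1-\frac{dP_\pm}{dP_*}\Big)_+\le0.1+0.05 .
$$
Hence $\operatorname{TV}(P_+,P_-)\le0.3$. An algorithm that succeeds in finding the sign would force this distance to be at least $\frac13$. Success therefore requires $N>ak/(42r^2\beta^2)$.

*Small dimensions.* For $k<k_0$, take $\Omega=\{\pm(1,0,\dots,0)\}$ with signs $\pm1$. The Kullback–Leibler divergence between the two transcript laws is at most $2\beta^2r^2kN$. By Pinsker's inequality, success requires
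$$N\ge\frac1{9r^2\beta^2k}\ge\frac k{9k_0^2r^2\beta^2}.\qquad∎$$
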